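# Memory Classifiers: Exact Worst-Case Generalization and the Cost of Searching for Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory classifier matches each input to one of $q$ stored training points and applies a classifier trained on that point's cluster. For $n$ training points, Dutta et al. (2022) bound its generalization gap by a quantity of order $q^2\log n/\sqrt n$ plus $4q$ times a Rademacher complexity. We prove a bound whose leading part is $r+\sqrt{\Lambda/(2n)}$, where $r$ sums the Rademacher complexities measured inside the clusters. For arbitrary memories, $\Lambda=q\log n$. For memories found by the randomized search of Dutta et al., with $Z_g$ restarts and $Z_l$ swap attempts per restart, $\Lambda=\log Z_g+\log\binom{q+Z_l}{q}$, which does not involve $n$. We show that both bounds are asymptotically exact over a wide range of parameters, including their leading constants. The second is attained by the search algorithm itself. We also extend the bounds to shifts in the cluster frequencies.

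## 1 Introduction

Many learning systems organize their training data before fitting a model. The *memory classifiers* of Dutta et al. (2022) select representative training points, cluster the data around them using an expert-designed similarity, and fit one classifier per cluster. Both stages use the same sample, so both can overfit. The guarantee of Dutta et al. is informative only when the number of memories is $o(n^{1/4}/\sqrt{\log n})$. Sample compression arguments allow more memories, but treat each as if it had been optimized over the whole sample.

For an example, take a very large random graph of edge density $1/2$. Label every vertex $+1$, and call adjacent vertices similar. A classifier with one memory predicts $+1$ on that memory's neighbors and "unknown" elsewhere, so its error is essentially $1/2$. Now try $Z$ training points as the memory, and keep the one with the most training neighbors. The training error drops to about $1/2-\sqrt{\log Z/(2n)}$. The overfitting depends on the length of the search, although the search never reads a label. This raises the following question:

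*Exactly how much can a memory classifier overfit, and how does this depend on the effort spent choosing its memories?*

We answer it with matching upper and lower bounds. The table compares their orders with earlier bounds, at fixed confidence and for a common local class of VC dimension $d\ge1$.

| Analysis | Generalization gap |
|---|---|
| Dutta et al. (2022) | $q^2\log n/\sqrt n+q\sqrt{d/n}$ |
| Hybrid compression (Section 5) | $\sqrt{qd\log n/n}$ |
| Theorem 1, any memories | $\sqrt{q(d+\log(en/q))/n}$ |
| Theorem 2, searched memories | $\sqrt{(qd+q\log(1+Z_l/q)+\log Z_g)/n}$ |

**Contributions:**

1. We give a bound for all memory classifiers with $\sqrt{q\log n/n}$ in place of $q^2\log n/\sqrt n$. It charges each local class only on its own cluster (Theorem 1).
2. For the learning algorithm of Dutta et al., we replace the logarithm of the sample size by a function of the search budget (Theorem 2).
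3. We prove that these bounds are exact to first order, jointly in the local complexity, the training error, and both budget parameters (Theorem 3).
4. We give a guarantee that holds for all reweightings of the clusters at once (Theorem 4).

## 2 Overview

The training set $T$ consists of iid points $z_i=(x_i,y_i)$, $i\in[n]$, drawn from a distribution $D$ on $\mathcal X\times\{-1,1\}$. The following objects are fixed before $T$ is seen:

- a similarity $\mathbf{sim}:\mathcal X^2\to[0,1]$;
- nonempty classes $H_1,H_2,\dots$ of $\{-1,1\}$-valued functions;
- an out-of-boundary classifier $h_0$ with values in $\{-1,0,1\}$, where $0$ means "unknown".

We make the usual measurability assumptions. Logarithms are natural.

**Step 1: Matching.** The memories $M=(m_1,\dots,m_q)$ are training inputs with distinct indices, and they have thresholds $b_1,\dots,b_q$. An input $x$ is *matched* to the $k$ maximizing $\mathbf{sim}(m_k,x)$, with ties going to the smallest $k$. The cell $C_k$ consists of the inputs matched to $k$ that satisfy $\mathbf{sim}(m_k,x)\ge b_k$.

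**Step 2: Prediction.** The classifier $F$ equals some $h_k\in H_k$ on $C_k$, and equals $h_0$ outside the cells. Its error is $R(F)=P_D[yF(x)\le0]$, and its training error is $\hat R_T(F)$.

### 2.1 Formal Analysis

The thresholds may be *fixed* in advance or *tuned* on $T$. For fixed thresholds, let $T_k=\{i:x_i\in C_k\}$. For tuned thresholds, let $T_k$ contain every $i$ such that $x_i$ is matched to $k$. With $n_k=|T_k|$ and independent uniform signs $\varepsilon_i$, define

$$
r_k=\frac1n\,\mathbb E_\varepsilon\sup_{h\in H_k}\sum_{i\in T_k}\varepsilon_ih(x_i),
\qquad
r=\begin{cases}\sum_k r_k&\text{(fixed thresholds)},\\ \sum_k\big(r_k+4\sqrt{n_k}/n\big)&\text{(tuned thresholds)}.\end{cases}
$$

By Jensen's inequality, $r_k$ is at most the empirical Rademacher complexity $\hat{\mathfrak R}_T(H_k)$ on the whole sample. Tuning adds at most $4\sqrt{q/n}$ to $r$.

We call the model *symmetric* if all $H_k$ are equal, any fixed thresholds are equal, and memories are listed in order of their training indices.

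Fix $\delta\in(0,1)$ and an integer $K\ge1$. For a *selection cost* $\Lambda$, put

$$
\lambda=\frac{\Lambda+\log(3K/\delta)}{n},\qquad
v=\min\Big\{\frac14,\ \hat R_T(F)\big(1-\hat R_T(F)\big)+\frac1{4K}\Big\}.
$$

**Theorem 1.** *Fix $q\le n$. Let $\Lambda=q\log n$, or $\Lambda=\log\binom nq$ if the model is symmetric. With probability at least $1-\delta$, every memory classifier with $q$ memories satisfies*

$$
R(F)\le\hat R_T(F)+r+\sqrt{2v\lambda}+6\sqrt{r\lambda}+28\lambda+\frac{19q}{n}.\tag{1}
$$

The proof is in Appendices A.1 and A.2. Taking $K=1$ makes the leading terms $r+\sqrt{\lambda/2}$. A larger $K$ adapts the bound to the training error. Replacing $\delta$ by $\delta/(q(q+1))$ covers all $q$ at once.

For comparison, Dutta et al. bound $R(F)-\hat R_T(F)$ by

$$
4q\Big[\frac{q(1+\log n)+\kappa}{\sqrt n}+\max_k\hat{\mathfrak R}_T(H_k)\Big]+C(n,q,\delta),
$$

where $\kappa$ is a constant and $C(n,q,\delta)$ is a confidence term.

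If every $H_k$ has VC dimension at most $d$, then $r_k=O(\sqrt{dn_k}/n)$ by Dudley's entropy bound (Boucheron et al., 2013, Chapter 13). Hence $r=O(\sqrt{qd/n})$. For fixed $d$, the gap in (1) vanishes whenever $q=o(n/\log n)$, and in the symmetric model whenever $q=o(n)$.

## 3 Learning the Memories

Dutta et al. choose memories by a variant of CLARANS (Ng and Han, 2002). It seeks a large value of the score $\sum_i\max_k\mathbf{sim}(m_k,x_i)$. As in CLARANS, we take each proposed swap to be uniformly random. The algorithm makes $Z_g$ independent runs and returns the best-scoring result. Each run has two parts.

**Initialization:** While some training index is uncovered, choose one uniformly among the uncovered indices and make its input a memory $m$. This covers the chosen index and every $i$ with $\mathbf{sim}(m,x_i)>b_{\rm init}$, where $b_{\rm init}$ is fixed in advance. The number $q$ of memories is determined here.

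**Local search:** Repeat the following $Z_l$ times. Choose a memory and a non-memory index uniformly at random, and swap them if this raises the score.

Each acceptance decision depends on the entire sample. Nevertheless, the selection cost can be bounded without reference to $n$.

**Theorem 2.** *Let the model be symmetric. With probability at least $1-\delta$ over $T$ and the algorithm, inequality (1) holds for every memory classifier whose memory set is visited in some run. Here $q$ is the size of that set, and*

$$
\Lambda=\log Z_g+\log\binom{q+Z_l}{q}.
$$

*The same holds for any other rule for accepting swaps, including rules that use the labels.*

The proof is in Appendix A.2. It couples the sample with an iid sample that is independent of the initial memories. It then confines the search to a pool of at most $q+Z_l$ points, chosen without reference to the acceptance decisions.

Since $\log\binom{q+Z_l}{q}\le q\log(e(1+Z_l/q))$, a budget with $Z_l=O(q)$ and $\log Z_g=O(q)$ gives a gap of order $\sqrt{qd/n}$, with no logarithm.

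## 4 Case Studies

### 4.1 Case Study: The Worst Case

We now show that the leading terms of (1) cannot be lowered.

**Theorem 3.** *Fix $a\in(0,1)$ and $\epsilon>0$. Let $q\ge1$, $Z_l$, $Z_g$ and $r_0\ge0$ depend on $n$, with $q\log n=o(n)$ and $r_0\to0$. Consider either of two settings:*

*(a) $Z_l\ge q$, $\ \Lambda=\min\big\{\log Z_g+\log\binom{q+Z_l}{q},\ \log\binom nq\big\}$, and $\Lambda/q\to\infty$;*

*(b) $\Lambda=q\log n$.*

*Put $\Gamma=r_0+\sqrt{2a(1-a)\Lambda/n}$. For all large $n$ there is an instance with fixed thresholds, in which $\mathbf{sim}$ is the inner product on a finite set of unit vectors, with the following property. With probability at least $1-\epsilon$, a classifier $F$ with $q$ memories, whose local classifiers minimize training error, satisfies*

$$
|\hat R_T(F)-a|\le\epsilon,\qquad |r-r_0|\le\epsilon\Gamma,\qquad R(F)-\hat R_T(F)\ge(1-\epsilon)\Gamma .
$$

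*In setting (a), the model is symmetric and the memories of $F$ are the output of the algorithm in Section 3.*

The proof is in Appendix A.3. To compare with the upper bounds, fix $\delta$ and let $K\to\infty$ with $\log K=o(\Lambda)$. When $r\to0$ and $\hat R_T(F)\to a$, the last three terms of (1) are $o(\sqrt{\Lambda/n})$. Thus, in both settings, the worst-case gap is

$$
(1+o(1))\Big(r+\sqrt{2a(1-a)\Lambda/n}\Big).
$$

In particular, doubling $Z_l$ when $q\ll Z_l\ll n$ costs about as much as multiplying $Z_g$ by $2^q$. Taking $Z_l=n$ shows that the symmetric form of Theorem 1 is also exact.

**Why the complexity must be local.** The factor $q$ in $\sum_kr_k\le q\max_k\hat{\mathfrak R}_T(H_k)$ cannot be removed. Take $q$ equally likely, very large blocks, with all labels $+1$ and similarity indicating a common block. Let $H$ contain the functions equal to $+1$ on a subset of one block and to $-1$ elsewhere. If $q\log n=o(n)$, then with high probability

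$$
\hat{\mathfrak R}_T(H)=\frac2n\,\mathbb E\max_k\mathrm{Bin}(n_k,1/2)=\frac{1+o(1)}q.
$$

Yet memorizing each cluster gives training error $0$ and error close to $1$.

### 4.2 Case Study: Shifts in Cluster Frequencies

Memory classifiers were proposed for use under distribution shift. Our method covers shifts that change how often each cluster occurs.

Consider the cells with $n_k\ge1$ and positive probability. Let $R_k$ be the error of $h_k$ conditional on $x\in C_k$, and let $\hat R_k$ be its average error on $T_k$.

**Theorem 4.** *Use fixed thresholds, take $\Lambda$ from Theorem 1 or 2, and put $t=\Lambda+\log(3/\delta)$. With probability at least $1-\delta$, every classifier covered by that theorem satisfies*

$$
\sum_k n_k\Big(R_k-\hat R_k-\frac{nr_k}{n_k}\Big)_+^2\le71(q+t).
$$

*Consequently, for every probability vector $w$ on these cells, its error under $\sum_kw_kD(\cdot\mid x\in C_k)$ is at most*

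$$
\sum_kw_k\Big(\hat R_k+\frac{nr_k}{n_k}\Big)+9\sqrt{(q+t)\sum_k\frac{w_k^2}{n_k}} .
$$

The proof is in Appendix A.4. The selection cost is paid once for all clusters together, and the shift replaces $n$ by the effective sample size $(\sum_kw_k^2/n_k)^{-1}$.

## 5 Related Work

Dutta et al. derive their bound from the cascade analysis of DeSalvo et al. (2015). Our proofs instead hold out the memories and take a union bound. This is the sample compression argument of Littlestone and Warmuth (1986), developed for nonzero training error by Graepel et al. (2005) and applied to nearest neighbors by Gottlieb et al. (2014). Letting the retained points determine a whole class is the hybrid compression idea of Schapire and Freund (2012). Combined with a count of labelings, it gives the second row of our table. Theorem 1 combines that idea with standard concentration inequalities, and the main new arguments are those for Theorems 2 and 3. Related bounds treat unbalanced trees (Mansour and McAllester, 2000), stable data-dependent classes (Foster et al., 2019), and mixtures of experts with private gates (Akretche et al., 2024).

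The work closest to Theorem 2 concerns *stable* compression schemes, whose output is unchanged when unselected points are deleted (Bousquet et al., 2020). Hanneke and Kontorovich (2021) observe that a greedy net is stable. They obtain a gap of order $\sqrt{q/n}$ for nets with majority labels. Campi and Garatti (2023) give bounds for such schemes in which the compression size enters at order $q/n$; see also Paccagnan and Tirlea (2026). These results motivated our treatment of the initialization. They do not cover the local search, where deleting unselected points can change which swaps are accepted.

The work closest to Theorem 3 is Hanneke and Kontorovich (2019). They show that $\sqrt{q\log(n/q)/n}$ is necessary, up to a constant, for a specially designed compression scheme. We borrow their use of separate blocks. Our lower bound concerns the prescribed nearest-memory rule and the prescribed label-free search, and it identifies the exact dependence on the search budget.

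## 6 Discussion

The worst-case overfitting of a memory classifier has two sources: the complexity of the local classes on their own clusters, and the number of memory sets the search can reach. To first order, the two contributions add.

Our exactness claim does not cover $Z_l<q$, $\Lambda=O(q)$, $q$ of order $n/\log n$ or larger, or vanishing training error. For VC classes with zero training error, hybrid compression gives the rate $qd\log n/n$, which can be smaller than (1). The worst-case instances are high-dimensional and classify with a threshold above $b_{\rm init}$, so other geometries may behave better. Finally, a learned similarity needs a separate sample, and Theorem 4 does not cover corruptions within a cluster.

## A Appendix

### A.1 Generalization with fixed memories

**Notation and tools.** For a class $\mathcal L$ of $\{0,1\}$-valued functions, let

$$\rho(T)=\frac2n\,\mathbb E_\varepsilon\sup_{f\in\mathcal L}\sum_i\varepsilon_if(z_i),\qquad \bar\rho=\mathbb E\rho(T).$$

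We use three published results.

**(B)** Let $\Phi=\sup_f\sum_i(\mathbb Ef-f(z_i))$, taken over a subclass of $\mathcal L$ whose variances are at most $v_0$. With probability at least $1-e^{-t}$,
$$\Phi\le\mathbb E\Phi+\sqrt{2t(nv_0+2\mathbb E\Phi)}+t/3$$
(Bousquet, 2002, Theorem 2.3). By symmetrization, $\mathbb E\Phi\le n\bar\rho$.

**(S)** The function $n\rho$ is self-bounding. In particular, inserting, deleting or replacing a point changes it by at most $1$. Moreover, $\bar\rho\le\rho(T)+\sqrt{2\bar\rho t/n}$ with probability at least $1-e^{-t}$ (Boucheron et al., 2013, Section 3.3 and Theorem 6.12).

**(M)** Let $p\in(0,1)$ be fixed, $x\to\infty$ and $x=o(\nu)$. Then
$$P\big[\mathrm{Bin}(\nu,p)\ge p\nu+\sqrt{2p(1-p)\nu x}\big]=e^{-(1+o(1))x}$$
(Dembo and Zeitouni, 1998, Theorem 3.7.1).

**Lemma 5.** *Fix a list $M$ of points in $\mathcal X$ and $t>0$, and write $\lambda=t/n$. There is a set $\mathcal E$ of samples, of probability at least $1-(K+1)e^{-t}$, with the following property. If $T$ differs from some $T'\in\mathcal E$ in at most $\Delta$ positions, then every $F$ with memories $M$ satisfies*

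$$
R(F)-\hat R_T(F)\le r+\sqrt{2v\lambda}+6\sqrt{r\lambda}+15\lambda+5\Delta/n .
$$

*Proof.* Let $\mathcal L$ consist of the losses of all such $F$.

We first show that $\rho(T)\le r$. Subtracting the loss $f_0$ of $h_0$ from every $f$ does not change $\rho$. The supremum then splits over the disjoint sets $T_k$. For $x_i\in C_k$,

$$2(f-f_0)(z_i)=c_i-y_ih_k(x_i),\qquad c_i=1-2f_0(z_i)\in\{-1,1\}.$$

Put $X=\sup_{h\in H_k}\sum_{i\in T_k}\varepsilon_i(c_i-y_ih(x_i))$, so that $\mathbb EX=nr_k$. This settles fixed thresholds.

For tuned thresholds, order $T_k$ by decreasing similarity to $m_k$. A threshold keeps the first $s$ points, for some $s$. By Jensen's inequality, the supremum of the corresponding partial sum is at most $X_s$, the conditional expectation of $X$ given the first $s$ signs. Flipping one sign changes $X$ by at most $4$, so $\operatorname{Var}X\le4n_k$ by the Efron–Stein inequality. Doob's $L^2$ inequality gives $\mathbb E\max_sX_s\le nr_k+4\sqrt{n_k}$. Thus $\rho(T)\le r$ in both cases.

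For $j\in[K]$, apply (B) to the losses with variance at most $v_j=j/(4K)$. Let $\mathcal E$ be the set where these $K$ bounds and (S) all hold. For $T'\in\mathcal E$, write $\rho'=\rho(T')$. Then (S) gives $\sqrt{\bar\rho}\le\sqrt{\rho'}+\sqrt{2\lambda}$. With $v_j$ the smallest grid value at least $R(F)(1-R(F))$, we get

$$
\begin{aligned}
R(F)-\hat R_{T'}(F)&\le\bar\rho+\sqrt{2v_j\lambda}+2\sqrt{\bar\rho\lambda}+\lambda/3\\
&\le\rho'+\sqrt{2v_j\lambda}+3.42\sqrt{\rho'\lambda}+5.17\lambda .
\end{aligned}
$$

Now $\hat R_{T'}(F)\le\hat R_T(F)+\Delta/n$ and $\rho'\le r+\Delta/n$. Using $2\sqrt{\lambda\Delta/n}\le\lambda+\Delta/n$, the gap $G=R(F)-\hat R_T(F)$ satisfies

$$
G\le Q+\sqrt{2v_j\lambda},\qquad Q=r+4\sqrt{r\lambda}+7\lambda+4\Delta/n .
$$

We may assume $G\ge Q$. Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, we have $v_j\le v+G$. Therefore $(G-Q)^2\le2\lambda(v+Q)+2\lambda(G-Q)$, which implies

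$$G\le Q+2\lambda+\sqrt{2v\lambda}+\sqrt{2\lambda Q}.$$

Finally, $Q\le(\sqrt r+\sqrt{7\lambda})^2+4\Delta/n$ gives $\sqrt{2\lambda Q}\le\sqrt{2r\lambda}+6\lambda+\Delta/n$. This proves the lemma. ∎

### A.2 Separating the memories from the sample

**Lemma 6.** *For each fixed $M$ and $t$, let $\mathcal E(M,t)$ be a set of samples of probability at least $1-(K+1)e^{-t}$. In the setting of Theorem 1 or 2, put $t=\Lambda+\log(3K/\delta)$. With probability at least $1-\delta$, for every list $M$ covered by that theorem, $T$ differs from a member of $\mathcal E(M,t)$ in at most $3.71q+2.47t$ positions.*

*Proof.* Draw an independent iid sample $z_i^*=(x_i^*,y_i^*)$, $i\in[n]$.

**Arbitrary memories.** Fix a list of $q$ indices, and replace $z_i$ by $z_i^*$ at those indices. The resulting sample is iid and independent of the memories. There are at most $e^\Lambda$ lists, so a union bound proves the claim.

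**Searched memories.** Fix one run and put $\delta'=\delta/(3KZ_g)$. We realize its randomness as follows.

For the initialization, scan the indices in a uniformly random order and select each one that is still uncovered. This has the required law, since the relative order of the uncovered indices remains uniform after each selection. Let $J$ be the selected set, so $q=|J|$.

For the local search, place the other indices in $n-q$ boxes, in increasing order. Each step draws a uniform box and a uniform memory. An accepted swap puts the evicted index in that box.

Condition on the auxiliary randomness used for the scanning order and these draws. Let $W$ consist of $J$ and the *original* contents of the boxes drawn. Then $W$ is determined by $J$, and $|W|\le q+Z_l$. By induction on the steps, every memory lies in $W$, whatever the acceptance decisions.

Let $A_i$ be the set of inputs $x$ with $\mathbf{sim}(x_j,x)>b_{\rm init}$ for some $j\in J$ scanned before $i$. Thus $i\in J$ exactly when $x_i\notin A_i$. Condition also on $J$ and $(z_j)_{j\in J}$. The only remaining constraints are $x_i\in A_i$ for $i\notin J$, and these sets are now fixed. So the points $z_i$, $i\notin J$, are independent with laws $D(\cdot\mid x\in A_i)$.

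For each $I\subseteq W$ of size $q$, define a sample $T^I$ by

$$
z_i^I=\begin{cases}z_i&\text{if }i\notin I\cup J\text{ and }x_i^*\in A_i,\\ z_i^*&\text{otherwise.}\end{cases}
$$

For $i\notin I\cup J$, the law of $z_i^I$ is

$$D(x\in A_i)\,D(\cdot\mid x\in A_i)+D(\cdot\cap\{x\notin A_i\})=D.$$

Hence $T^I$ is iid from $D$, even conditionally on $(z_i)_{i\in I}$. In the symmetric model, $I$ determines the memory list $M_I$. A union bound shows that $T^I\in\mathcal E(M_I,t)$ for every $I$, except with conditional probability

$$\binom{q+Z_l}{q}(K+1)e^{-t}=(K+1)\delta'.$$

Each $T^I$ differs from $T$ in at most $2q+V$ positions, where $V=|\{i\notin J:x_i^*\notin A_i\}|$. To bound $V$, drop the conditioning on $J$ and its points, and reveal the pairs $(z_i,z_i^*)$ in scanning order. Given the past, let $u_i=D(x\notin A_i)$. Index $i$ joins $J$ with probability $u_i$ and contributes to $V$ with probability $u_i(1-u_i)$. These events are disjoint, and

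$$1-\tfrac12u_i+\tfrac12u_i(1-u_i)\le1.$$

It follows that $\mathbb E[(3/2)^V2^{-q}]\le1$. By Markov's inequality, except with probability $\delta'$,

$$
V\le\frac{q\log2+\log(1/\delta')}{\log(3/2)}\le1.71q+2.47t .
$$

Over all runs, the failure probability is at most $Z_g(K+2)\delta'\le\delta$. ∎

**Proof of Theorems 1 and 2.** Apply Lemma 6 to the sets from Lemma 5. With $\Delta=3.71q+2.47n\lambda$, we have $15\lambda+5\Delta/n\le28\lambda+19q/n$. ∎

### A.3 Proof of the lower bound

Fix a small $\theta\in(0,1/4)$. Put

$$p=1-a,\qquad \sigma^2=p(1-p),\qquad \ell=\Lambda/q\to\infty.$$

Let $B=q+\lfloor\theta q\rfloor$ in setting (a), and $B=q$ in setting (b). Put $N=n/B$, so that $N/\log n\to\infty$. It suffices to prove the claim along a further subsequence of any subsequence of $n$. We abbreviate "with probability tending to one" to whp.

**The instance.** The input space has $B$ blocks of $n^4$ points each. The distribution is uniform, every label is $+1$, and $h_0=0$. Blocks $1,\dots,q-1$ have their own colors, and the remaining blocks share color $q$.

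We will choose constants $p_1,p_2\in(0,1]$ with $p_1p_2=p$. Make the following choices independently:

- Join each pair of points in a block with probability $p_1$.
- Mark each point with probability $u=r_0/p$.
- For each $k\in[q]$ and each $x$, set $g_k(x)=1$ with probability $p_2$, and $g_k(x)=-1$ otherwise.

Let $H_k$ consist of the functions $h\le g_k$ that agree with $g_k$ at unmarked points.

Put $\eta=1/|\mathcal X|$ and $\mathbf{sim}(x,x)=1$. Distinct points have similarity $\eta$ if they are adjacent, $\eta/(2n)$ if they are nonadjacent and have the same color, and $0$ otherwise. This symmetric matrix is diagonally dominant, so it is a Gram matrix of unit vectors. Set $b_k=\eta$ and $b_{\rm init}=\eta/(4n)$.

We prove that the conclusion holds whp over the instance, the sample and the algorithm. Averaging then gives a deterministic instance.

The sample points are distinct whp. We may therefore compute as if each training index received an independent block, with independent edges, marks and values of $g_k$. Let $\deg(m)$ count the training points equal or adjacent to $m$. Since $N/\log n\to\infty$, Chernoff and union bounds give the following *regularity* properties whp, with uniform $o(1)$ terms:

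- Each block has $(1+o(1))N$ training points, and each has $\deg(m)=(1+o(1))p_1N$.
- Any two training points in one block have $(1+o(1))p_1^2N$ common training neighbors.
- For each training point $m$ and each $k$, a fraction $p_2+o(1)$ of the points counted by $\deg(m)$ have $g_k=1$.

**Reduction to a count.** We will choose $q$ memories in distinct blocks without looking at the marks. Let $h_k$ equal $g_k$, except that it is $-1$ at marked points outside the sample. This function minimizes training error in $H_k$. Let $S=n(1-\hat R_T(F))$. We will prove

$$
S\ge qpN+(1-3\theta-o_P(1))\,q\sigma\sqrt{2N\ell}.\tag{2}
$$

We first check that (2) suffices. By Hoeffding's inequality and a union bound, whp the following holds for every $m\in\mathcal X$ and every $k$. The unmarked neighbors of $m$ with $g_k=1$ make up at most a fraction $p(1-u)+1/n$ of its block. Any other correctly classified input is a training point. Thus

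$$1-R(F)\le\frac qB(p-r_0)+\frac2n.$$

Since $q/B\ge1/(1+\theta)$, inequality (2) yields

$$
R(F)-\hat R_T(F)\ge\frac qBr_0+(1-3\theta-o_P(1))\sqrt{\frac qB}\,\sigma\sqrt{\frac{2\Lambda}n}-\frac2n
\ge(1-4\theta-o_P(1))\Gamma .
$$

Regularity gives $S=(1+o(1))qpN$, so $|\hat R_T(F)-a|\le\theta+o(1)$.

On $T_k$, the class $H_k$ takes arbitrary values at marked points with $g_k=1$, and is fixed elsewhere. Hence $nr$ counts the marked, correctly classified training points. Given everything except the marks, it has law $\mathrm{Bin}(S,u)$. Therefore

$$r=(1+o(1))\frac qBr_0+O_P(n^{-1/2}),$$

and $|r-r_0|\le(\theta+o_P(1))\Gamma$. Taking $\theta$ small proves the theorem, given (2).

**Points of high degree.** Both settings use the next lemma.

**Lemma 7.** *Suppose $p_1<1$, $x\to\infty$ and $x\le\log(6N)$. Any given block contains, whp, at least $Ne^{-(1-\theta)x}$ training points $m$ with*

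$$\deg(m)\ge p_1N+(1-2\theta)\sqrt{2p_1(1-p_1)Nx}.$$

*Proof.* By Chebyshev's inequality, the number $\nu$ of training points in the block satisfies $|\nu-N|\le\sqrt N\,x^{1/4}$ whp. Condition on such a $\nu$, and set aside $s=\lfloor N/x\rfloor$ of these points.

Their numbers of neighbors among the other $\nu-s$ points are independent binomials. By (M), each exceeds its mean by $(1-\theta)\sqrt{2p_1(1-p_1)Nx}$ with probability $\pi=e^{-((1-\theta)^2+o(1))x}$. For large $n$,

$$s\pi/4\ge Ne^{-(1-\theta)x}\ge N^\theta/6\to\infty.$$

So whp at least $s\pi/2$ of the points have this excess.

The edges among the $s$ points are independent of that event. Each point has fewer than $p_1(s-1)-\sqrt N$ neighbors among them with probability at most $s/N\le1/x$. By Markov's inequality, whp this removes at most half of the successful points. The rest have the required degree, because $\sqrt N\,x^{1/4}+\sqrt N+1=o(\sqrt{Nx})$. ∎

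**Proof of (2) in setting (a).** Take $p_1=p$ and $p_2=1$, so that all classes are equal. For any set of $q$ memories, $S$ is the number of training points equal or adjacent to a memory. The score is

$$q+\eta(S-q)+\eta\zeta,\qquad 0\le\zeta\le1/2.$$

A larger $S$ therefore always means a larger score.

The initialization selects one uniform training point of each color. Regard these as occupying $q$ *slots*, with a swap replacing the occupant of one slot. By regularity, a swap that puts two memories in one block loses $(1+o(1))pN$ covered points and gains only $(1+o(1))(p-p^2)N$. It is rejected. Hence the memories stay in distinct blocks, $S=\sum_k\deg(m_k)$, and the degree in each slot never decreases.

Call a point *good* if its degree is at least

$$d^*=pN+(1-2\theta)\sigma\sqrt{2N\ell},$$

and call a slot good if its occupant is good. We have $\ell\le\log(en/q)\le\log(6N)$. By Lemma 7 and Markov's inequality, whp all but at most $\theta q/2$ blocks contain at least $Ne^{-(1-\theta)\ell}$ good points. Fix a regular sample with this property.

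For any slot, the other memories leave $B-q+1>\theta q$ blocks available. If the slot is not good, none of the good points in these blocks is a memory, and proposing any of them for this slot leads to acceptance. So, whatever the past, a step makes that slot good with probability at least $\beta/q$, where

$$
\beta=\frac\theta4e^{-(1-\theta)\ell}\le\frac{\theta q}2\cdot\frac{Ne^{-(1-\theta)\ell}}n .
$$

Put $\tau=\lfloor Z_l/q\rfloor\ge1$. Since $\binom{q+Z_l}{q}\le(3e\tau)^q$,

$$
Z_g(3e\tau)^q\ge e^\Lambda.\tag{3}
$$

It suffices to find one run satisfying (2), because the algorithm returns the best run.

*Few restarts: $\log Z_g\le\theta\Lambda/2$.* By (3), $3e\tau\ge e^{(1-\theta/2)\ell}$, so $\beta\tau\to\infty$. In the first run, each slot fails to become good with probability at most $e^{-\beta\tau}$. Thus all but $o_P(q)$ slots end good.

The other slots keep at least their initial degrees. We bound these over the randomness of the sample as well. Suppose a color has $s$ blocks and $\nu\ge1$ training points. Given $\nu$, its initial memory has degree $1+\mathrm{Bin}(\nu-1,p/s)$. Assign degree $0$ if $\nu=0$. As $\nu\sim\mathrm{Bin}(n,s/B)$, this degree stochastically dominates $\mathrm{Bin}(n,p/B)$. Its expected shortfall below $pN$ is therefore at most $\sqrt N$. The total initial shortfall is $O_P(q\sqrt N)=o_P(q\sqrt{N\ell})$, and (2) follows.

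*Many restarts: $\log Z_g>\theta\Lambda/2$.* Divide the first $q\tau$ steps of a run into $q$ phases of length $\tau$. Suppose that at most $j$ slots are not good when a phase begins, where $1\le j\le q$. Then at most $j-1$ are not good when it ends, with probability at least

$$1-(1-j\beta/q)^\tau\ge\frac{j}{2q}\min\{1,\beta\tau\}.$$

Multiply over $j=q,\dots,1$ and use $q!\ge(q/e)^q$. All slots end good with probability at least

$$\pi_0=\big(\min\{1,\beta\tau\}/(2e)\big)^q.$$

By (3), $Z_g(\beta\tau)^q\ge e^{\theta\Lambda-O(q)}$. Together with $Z_g>e^{\theta\Lambda/2}$, this gives $Z_g\pi_0\ge e^{\theta\Lambda/2-O(q)}\to\infty$. The runs are independent given the sample. So whp some run has $S\ge qd^*$, which implies (2).

**Proof of (2) in setting (b).** Here $\ell=\log n$ and $N=n/q$. Pass to a subsequence on which $\log N/\log n\to\alpha\in[0,1]$. Take $p_2=p+\alpha(1-p)$ and $p_1=p/p_2$. Then

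$$
p_2^2p_1(1-p_1)=\alpha\sigma^2,\qquad p_1p_2(1-p_2)=(1-\alpha)\sigma^2 .
$$

In each block $j$, choose a training point of maximal degree $d_j$ as the memory. Process the blocks in order. Give block $j$ the unused class $H_k$ for which $g_k=1$ on the most points of its cluster, and call this number $S_j$. List the memories according to their classes. Then $S=\sum_jS_j$, and

$$
S_j-pN=p_2(d_j-p_1N)+(S_j-p_2d_j).
$$

Put $\gamma=\sigma\sqrt{2N\log n}$. The variable $d_j$ stochastically dominates $\mathrm{Bin}(n,p_1/q)$. Given the graph and the earlier choices, $S_j$ is a maximum of $q-j+1$ independent $\mathrm{Bin}(d_j,p_2)$ variables. Thus the negative part of each of the two terms has expectation at most $\sqrt N$. Summed over all blocks, these negative parts are $o_P(q\gamma)$.

If $\alpha>0$, Lemma 7 with $x=\log N$ shows that whp the first term is at least $(1-2\theta)(\alpha+o(1))\gamma$.

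If $\alpha<1$, then $q\to\infty$, and for $j\le(1-\theta)q$ at least $\theta q$ classes are unused. By (M), each of their counts exceeds $p_2d_j$ by

$$(1-\theta)\sqrt{2p_2(1-p_2)d_j\log q}$$

with probability $q^{-(1-\theta)^2+o(1)}$. So whp at least one does. Since $d_j=(1+o(1))p_1N$, the second term is then at least $(1-\theta)(1-\alpha+o(1))\gamma$.

These probabilities tend to one uniformly in $j$. By Markov's inequality, only $o_P(q)$ blocks are exceptions. Summing gives $S-qpN\ge(1-3\theta-o_P(1))q\gamma$, which is (2). This completes the proof of Theorem 3. ∎

### A.4 Proof of the bound under shifts

Fix $M$. For each cell of positive probability, let $R_k(h)$ be the conditional error of $h$ on $C_k$, and define

$$
\Psi_k(T)=\sup_{h\in H_k}\sum_{i\in T_k}\big(R_k(h)-\mathbf 1\{h(x_i)\ne y_i\}\big)-nr_k .
$$

Inserting, deleting or replacing a point changes $\Psi_k$ by at most $2$. Also,

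$$n_k(R_k-\hat R_k)-nr_k\le\Psi_k(T)\le n_k.$$

Let $T'$ be iid, and condition on the cell membership of each point, with resulting sizes $n_k'$. The variables $\Psi_k(T')$ are independent. They have nonpositive means by symmetrization.

Put $Y_k=\Psi_k(T')_+^2/n_k'$, with $Y_k=0$ for empty clusters. McDiarmid's inequality gives $P[Y_k>x]\le e^{-x/2}$, so $\mathbb Ee^{Y_k/4}\le2$. Hence, with probability at least $1-e^{-t}$,

$$\sum_kY_k\le4(q\log2+t).$$

Take this event as $\mathcal E(M,t)$ in Lemma 6, with $K=1$.

Suppose $T$ differs from such a $T'$ in at most $\Delta$ positions. Cluster $k$ changes by $\Delta_k$ insertions and deletions, where $\sum_k\Delta_k\le2\Delta$. If $\Delta_k\ge n_k$, then $\Psi_k(T)_+^2/n_k\le\Delta_k$. Otherwise $1\le n_k'\le2n_k$, and

$$
\frac{\Psi_k(T)_+^2}{n_k}\le\frac{2\Psi_k(T')_+^2+8\Delta_k^2}{n_k}\le4Y_k+8\Delta_k .
$$

Summing, with $\Delta=3.71q+2.47t$, gives

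$$\sum_k\frac{\Psi_k(T)_+^2}{n_k}\le16(q\log2+t)+16\Delta\le71(q+t).$$

This is the first claim of Theorem 4. The second follows from the Cauchy–Schwarz inequality. ∎
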